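# Small Unforeseen Attacks with Independent Errors Do Not Move the Reconstruction Threshold of Nondegenerate Regular Knowledge Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Knowledge enhanced pipelines defend a classifier by reasoning over many weak auxiliary models. The analysis of Gürel et al. (2021) treats one layer of rules and fits the weights to the attack. We study knowledge that forms a regular tree of any depth, under *unforeseen* attacks. Errors remain conditionally independent, but the attacker, who knows the label and the defense, shifts the rates of every rule and model separately by up to $\rho$.

Our main theorem concerns nondegenerate rules, which include all informative binary rules with rates in $(0,1)$ and almost all multi-class rules. For every noise level $\eta>0$ there is a $\rho>0$, independent of the depth, such that one aggregator retains, under all attacks of strength $\rho$, a $1-\eta$ fraction of the limiting Bayes accuracy under known noise $\eta$. Hence the reconstruction threshold does not move, even where its value is unknown. For almost every rule set, the best robust accuracy on deep trees tends to the attack-free Bayes accuracy as $\rho\to0$.

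For $d$ binary rules per concept with advantage $\theta$, and $d\theta^2$ above an absolute constant, we give an explicit aggregator with error $e^{-\Omega(d\theta^2)}$ at strength $\theta^{1+O(1/(d\theta^2))}/32$. In contrast, for rates in $[1/4,3/4]$ with $4\theta e^{2d\theta^2}<1$, attacks of any fixed strength drive belief propagation with any weights to chance as the depth grows.

## 1. Introduction

Neural classifiers can be misled by small changes to their inputs (Szegedy et al., 2014; Eykholt et al., 2018), and a defense tuned to one attack often fails on the next (Kang et al., 2019). Gürel et al. (2021) proposed domain knowledge as a remedy. Their Knowledge Enhanced Machine Learning Pipeline (KEMLP) links the label to weak auxiliary models through rules and predicts by inference in a factor graph. Their experiments show gains on attacks that the pipeline never saw. Their theory, however, uses weights that are optimal for a given attack distribution, and attaches every model directly to the label.

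Consider a stop sign. It implies an octagon and an inscription, the inscription implies letters, and letters imply strokes. Only the finest concepts are detected directly. An unfamiliar fog may make each detector slightly less likely to fire, by an amount that varies between detectors and is unknown to the defender. The label's effect on a single detector decays exponentially with depth, while the fog's effect does not. In a deep hierarchy the bias therefore exceeds the signal at every detector.

This raises two questions. (1) *Whenever a hierarchy is informative without attack, can a single aggregator keep it informative under all small unforeseen attacks, and at what cost in accuracy?* (2) *Can suitably weighted factor graph inference be that aggregator?*

We keep the assumption of Gürel et al. that errors are conditionally independent under each attack, and drop all knowledge of the attack except its size.

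**Technical Contributions.** All results concern regular trees and attacks of this kind.

- For nondegenerate rules, we determine the best robust accuracy in the limit of deep trees and small attacks. It equals the Bayes accuracy under vanishing *known* noise (Theorem 1). The reconstruction threshold is thus unchanged, and for almost every rule set no accuracy is lost in this limit (Corollary 1).
- For symmetric binary rules anywhere above the threshold, attacks of a small fixed strength on the models alone cost no accuracy as the depth grows (Corollary 2).
- For binary rules with $d\theta^2\ge1024$, we give an explicit aggregator with explicit tolerance and error exponentially small in $d\theta^2$ at every depth (Theorem 2).
- For binary rules with rates in $[1/4,3/4]$ and $4\theta e^{2d\theta^2}<1$, every aggregator that is monotone in each model's output fails on deep trees. This includes KEMLP inference with arbitrary weights (Theorem 3).

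## 2. Related Work

**Knowledge integration** has been used to improve accuracy through label hierarchies (Deng et al., 2014) and robustness through auxiliary models (Gürel et al., 2021). Yang et al. (2022) and Zhang et al. (2023) certify a given reasoning component from certificates for its inputs. We ask what the best reasoning component can achieve.

**Reconstruction on trees** is the attack-free version of our problem. For symmetric binary rules, the label remains recoverable at large depth exactly when the Kesten–Stigum condition $d\theta^2>1$ holds (Kesten and Stigum, 1966; Bleher et al., 1995). For asymmetric or multi-class rules, recovery can be possible when this condition fails (Mossel, 2001; Sly, 2011), and the threshold is in general unknown. Jain et al. (2019) study recovery with messages of bounded size.

**Noise and misspecification** have been treated in several forms. Sufficiently heavy known leaf noise restores the Kesten–Stigum threshold (Janson and Mossel, 2004). In the symmetric binary case, known symmetric leaf noise costs no accuracy (Mossel et al., 2016; Yu and Polyanskiy, 2022), and recursive majority tolerates unknown rates that remain symmetric (Mossel, 2004). Mossel et al. (2013) handle inexact parameters in the Kesten–Stigum regime, using many samples from the same model. We have one sample and asymmetric perturbations, and need no Kesten–Stigum condition.

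**Adversaries on trees** were studied by Moitra et al. (2016), whose monotone adversary does move the threshold. The closest work is Hopkins and Li (2024). Their adversary sees the leaves and controls a random fraction of them. For symmetric binary rules with $d\theta^2>C\log(d/(1-\theta))$, they show that belief propagation tolerates a fraction of order $\theta$. Our attacker perturbs every level but does not see the leaves, so we do not settle their open question about that adversary.

**Techniques.** Cancelling first-order sensitivity to unknown parameters goes back to Neyman (1959), and restoration by majority to von Neumann (1956). We also use the revealment argument of Schramm and Steif (2010), identification of a hidden variable from three views (Chang, 1996), and the complex Riesz products of Salem and Zygmund (1947).

## 3. Hierarchical Knowledge Enhanced Pipeline

**Models.** Fix $q,d\ge2$ and take the $d$-ary tree of depth $L\ge1$. Each node $v$ is a concept with a state $\sigma_v\in[q]$. The root state is the label $y$, which is uniform. The leaf states are the outputs of the auxiliary models, and only these are observed. We omit the untrusted main task model, since an attacker who controls it can make its output constant.

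**Knowledge Integration.** A *rule set* consists of $q\times q$ stochastic matrices $M_1,\dots,M_d$. States are generated from the root down. Given that a node has state $s$, its children are independent, and child $j$ has law $M_j(s,\cdot)$.

For binary states, a *permissive* rule with truth rate $\alpha$ and false rate $\epsilon$ has $M(1,1)=\alpha$ and $M(0,1)=\epsilon$. A *preventative* rule has $M(0,0)=\alpha$ and $M(1,0)=\epsilon$. Both have *advantage*
$$\theta=M(1,1)-M(0,1)=\alpha-\epsilon .$$
A rule is *symmetric* if $M(0,0)=M(1,1)$. Depth $L=1$ gives the auxiliary models of Gürel et al.

**Unforeseen Attacks.** Write $\|\Delta\|=\max_s\sum_a|\Delta(s,a)|$. An *attack of strength $\rho$* replaces the rule $M_j$ on each edge by a stochastic matrix $M'$ with $\|M'-M_j\|\le2\rho$, chosen separately for each edge. For binary rules, every rate moves by at most $\rho$. An attack is *on the models only* if it changes only the edges into the leaves.

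**Inference.** An *aggregator* is a possibly randomized map from the leaf states to $[q]$. It knows the rule set but not the attack. For binary states, *KEMLP inference* puts a weighted implication factor on each edge and a bias on each node, and thresholds the resulting marginal of the root.

## 4. Theoretical Analysis

*How much does it cost not to know the attack?* We state the results here and give complete proofs in Appendix A.

**Robust Accuracy.** The robust accuracy of an aggregator $f$ at strength $\rho$ is
$$\frac1q\sum_{r\in[q]}\ \inf_{\text{attacks of strength }\rho}\ \mathbb P[f=r\mid y=r].$$
Let $\mathcal R_L(\rho)$ be its supremum over $f$. The attack may depend on the label and on $f$, and may be drawn at random from any family. Since leaving the rules unchanged is an attack, robust accuracy is a lower bound on clean accuracy. It is also a lower bound on the weighted robust accuracy of Gürel et al., for any mixing weights.

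Our benchmark is known uniform noise. Let $\Pi$ have all entries $1/q$, and put
$$N_\eta=(1-\eta)I+\eta\Pi,\qquad M_j^\eta=M_jN_\eta=(1-\eta)M_j+\eta\Pi .$$
Let $\mathcal A_L(\eta)$ be the Bayes accuracy for the rules $M_j^\eta$. It is nonincreasing in $L$ and in $\eta$. Set $\mathcal A(\eta)=\lim_L\mathcal A_L(\eta)$ and $\mathcal A(0+)=\lim_{\eta\downarrow0}\mathcal A(\eta)$.

### 4.1 Robust Accuracy of the Best Aggregator

**Modeling Assumptions.** A rule set is *nondegenerate* if it has three properties.

1. *Invertibility.* Every $M_j$ is invertible.
2. *Mixing.* For some $h_0\ge1$, every product of $h_0$ rules has positive entries.
3. *No coarsening.* Apart from the two trivial partitions, no partition of $[q]$ is both lumpable for every $M_j$ and preserved by every permutation of the states that preserves all the $M_j$.

Here *lumpable* means that the probability of entering a class depends on the current state only through its class. Examples of nondegenerate rule sets include all binary rules with $\alpha_j\ne\epsilon_j$ in $(0,1)$, invertible Potts channels with positive entries, proper colorings with $q\ge3$, and Lebesgue-almost every rule set.

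**Characterizing Messages.** Our aggregator passes messages up the tree. The *channel* of a node's message is its conditional law given that node's state. A *block* of height $h$ is a node together with the $h$ levels below it. Its inputs are the messages of its $d^h$ bottom nodes. The key lemma gives a block that corrects deviations in these inputs.

**Lemma 1 (Self-correcting block).** *Let the rule set be nondegenerate, let $\eta\in(0,1)$, and suppose $\mathcal A(\eta)>1/q$. There are a finite set $\Omega$, a channel $W$ of rank $q$ from $[q]$ to $\Omega$, a height $h$ with $n=d^h$, and randomized maps $K:\Omega^d\to\Omega$ and $\tilde F:\Omega^n\to\Omega$ with the following properties.*

*(a) From a message with channel $W$, a uniform state can be guessed with accuracy $(1-\eta)\mathcal A(\eta)+\eta/q$.*

*(b) Without attack, if the children's messages have channel $W$, so does the output of $K$.*

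*(c) If a block is attacked with strength $\rho$ and its inputs have channels $W_k$ with $\|W_k-W\|\le\beta\le1/n$, then the channel of the output of $\tilde F$ satisfies*
$$\|W_{\rm out}-W\|\le n^2\beta^2+4n\rho .$$

*Proof Sketch.* The map $K$ is a quantized Bayes update that ignores its inputs with a small probability. Iterating $K$ over a block gives a map whose sensitivities to the individual inputs may have a very large sum. Because inputs are sometimes ignored, the sum of their *squares* is exponentially small in $h$. We build statistics with exactly these sensitivities, replacing hidden states by unbiased estimates. A Riesz product makes their combination uniformly small, so it can be subtracted from the output probabilities. Only second-order terms remain. See Appendices A.2 and A.3.

**Theorem 1 (Unforeseen attacks versus known noise).** *Let the rule set be nondegenerate. For every $\eta\in(0,1)$ there is $\rho>0$ such that*
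$$\mathcal R_L(\rho)\ge(1-\eta)\,\mathcal A(\eta)\qquad\text{for all }L .$$
*This is achieved by passing messages from a fixed finite alphabet, with work linear in the number of models. Consequently,*
$$\lim_{\rho\downarrow0}\ \inf_L\mathcal R_L(\rho)=\lim_{\rho\downarrow0}\ \limsup_{L\to\infty}\mathcal R_L(\rho)=\mathcal A(0+).$$

*Proof Sketch.* Stack the blocks of Lemma 1. For small $\rho$, the bound in (c) keeps every message channel near $W$. The matching upper bound holds because uniform noise is itself an attack. See Appendix A.4.

Weakening a rule set by increasing $\eta$ eventually makes it uninformative. Its *reconstruction threshold* is $\eta_c=\sup\{\eta:\mathcal A(\eta)>1/q\}$, with $\sup\emptyset=0$.

**Corollary 1 (The threshold does not move).**

*(i) Let the rule set be nondegenerate. For each $\eta<\eta_c$, the hierarchy with rules $M_j^\eta$ has $\inf_L\mathcal R_L(\rho)>1/q$ for some $\rho>0$. For $\eta>\eta_c$, its best accuracy tends to $1/q$ even without attack.*

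*(ii) For Lebesgue-almost every rule set, the limit in Theorem 1 equals the attack-free Bayes accuracy $\mathcal A(0)$.*

**Corollary 2 (No tradeoff at fixed strength).** *Let all rules be binary and symmetric with advantage $\theta\in(0,1)$, and let $d\theta^2>1$. There are $\rho_0>0$ and aggregators whose clean accuracy, and whose robust accuracy against attacks of strength $\rho_0$ on the models only, both converge to $\mathcal A(0)$ as $L\to\infty$.*

**Discussion.** At a fixed depth, tolerance of small attacks follows from continuity. The content of Theorem 1 is that $\rho$ does not depend on the depth, although the attacker has more free parameters than the defender has observations. The proof never locates the threshold, and so it applies where the threshold is unknown.

### 4.2 Convergence at an Explicit Rate

The tolerance in Theorem 1 is not explicit. Far enough above the threshold, a simple aggregator gives explicit bounds. Exact implications, with $\epsilon=0$, are allowed here.

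**Theorem 2 (Homogeneous advantage).** *Let all rules be binary with advantage $\theta>0$. If $k\ge2$ is an integer and*
$$d\theta^2\ge512k,\qquad \rho\le\tfrac1{32}\,\theta^{k/(k-1)},$$
*then $\mathcal R_L(\rho)\ge1-2^{-k-4}$ for all $L$.*

*Proof Sketch.* Each node rescales its children's messages into nearly unbiased estimates of its own state. It evaluates the multilinear extension of majority on $2k-1$ of these estimates, without clipping them, and averages over all such choices. All bias terms of order below $k$ cancel. See Appendix A.5.

**Discussion.** Taking $k=\lfloor d\theta^2/512\rfloor$ gives error $e^{-\Omega(d\theta^2)}$. This is the form of the rate that Gürel et al. state for one layer and known rates, now at every depth and under unforeseen attack. For rates in $[1/4,3/4]$ the exponent has the right order. Indeed, even an observer of the root's children errs with probability at least $\frac14e^{-6d\theta^2}$, by the Bretagnolle–Huber inequality. The tolerance cannot reach $\theta/2$, since that strength suffices to make every rule uninformative.

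### 4.3 Comparing with KEMLP Inference

For binary states, call an aggregator *unate* if its probability of predicting $1$ is monotone in each leaf, in a direction that depends only on that leaf. Weighted votes and recursive majorities are unate. So is KEMLP inference with any real weights.

**Theorem 3 (Unate aggregators fail).** *Let all rules be binary with advantage $\theta>0$ and entries in $[1/4,3/4]$. Put $\Lambda=4\theta e^{2d\theta^2}$. For every $\rho>0$ and every unate aggregator, there is an attack of strength $\rho$, on the models only and independent of the label, under which the accuracy is at most $\frac12+\Lambda^L/\rho$.*

*Proof Sketch.* An aggregator with constant advantage has total sensitivity of order at least $\Lambda^{-L}$. If it is unate, the attacker can make all the sensitivities act in the same direction. See Appendix A.6.

**Discussion.** Take symmetric rules with $\theta=0.02$ and $d=2750$, so that $d\theta^2=1.1$ and $\Lambda<0.73$. Under small attacks on the models, Corollary 2 attains the attack-free Bayes accuracy in the limit. KEMLP inference tends to chance, however its weights are trained. In this regime a robust aggregator must let the same model output count for the label in some contexts and against it in others.

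## 5. Discussions and Future Work

For nondegenerate regular hierarchies, small unforeseen attacks with independent errors leave the reconstruction threshold where it is, provided that the inference procedure corrects for them.

The results have limits. The attacker may not coordinate errors after seeing the realized concepts or model outputs. The tolerance in Theorem 1 may be very small, and that theorem does not cover exact implications, which violate mixing. We make no empirical claims. It remains open to find the largest tolerance near the threshold, and to treat knowledge graphs with cycles.

## A. Proofs

### A.1 Preliminaries

For a channel $W$ and a Markov kernel $J$, the channel $WJ$ is a *post-processing* of $W$. We have $N_aN_b=N_c$, where $1-c=(1-a)(1-b)$. The channel $N_aW$ is a post-processing of $W$: with probability $a$, replace the message by a sample from the average row of $W$.

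Applying this at each level shows, by induction on $L$, that the channel from the root to the leaves under a larger $\eta$ is a post-processing of that under a smaller one. So $\mathcal A_L(\eta)$ is nonincreasing in $\eta$. It is nonincreasing in $L$ because level $L+1$ is generated from level $L$.

### A.2 Parameters

We construct $W$ and $K$ and prove parts (a) and (b) of Lemma 1. Define $\gamma\in(0,1)$ by $(1-\gamma)^2=1-\eta$.

**Step 1: The limiting posterior.** Consider the infinite tree with rules $M_j^\eta$ and a uniform root. By the Markov property, the posterior of the root given level $L$ equals its posterior given all levels from $L$ on. It is therefore a bounded reverse martingale, and converges almost surely to a probability vector $p$.

Let $\mu$ be the law of $p$. It has mean $\mathbf 1/q$, and $\mathcal A(\eta)=\int\max_sp(s)\,d\mu$. Since $\mathbb P[y=s\mid p]=p(s)$, the channel of $p$ is
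$$V(s,dp)=q\,p(s)\,\mu(dp).$$
Let $p_j$ be the same limiting function, evaluated on the subtree of child $j$. Bayes' rule gives
$$p=\Phi(p_1,\dots,p_d),\qquad \Phi(p_1,\dots,p_d)\propto\prod_jM_j^\eta p_j , \tag{1}$$
where the product is entrywise. We may pass to the limit in this identity because the $M_j^\eta$ are positive, which makes $\Phi$ continuous. Given $y=s$, the $p_j$ are independent with laws $(M_j^\eta V)(s,\cdot)$.

**Step 2: The support of $\mu$ spans $\mathbb R^q$.** Let $S$ be the support and $U$ its linear span, which contains $\mathbf 1$. The joint law of $(p_1,\dots,p_d)$ has a positive density with respect to $\mu^{\otimes d}$. By (1) and compactness, $S=\Phi(S^d)$. By multilinearity,
$$U=\operatorname{span}\Big\{\prod_jM_j^\eta u_j:\ u_1,\dots,u_d\in U\Big\}.$$
Taking all but one $u_j$ equal to $\mathbf 1$ gives $M_j^\eta U\subseteq U$. Equality holds because $M_j^\eta$ is invertible. Taking all but two equal to $\mathbf 1$ now shows that $U$ is closed under products.

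Thus $U$ is a unital subalgebra of $\mathbb R^q$, and consists of the functions that are constant on the classes of some partition. Since $\mathbf 1\in U$, we also have $M_jU\subseteq U$, so the partition is lumpable. Every symmetry of the rule set preserves $\mu$, and hence the partition. By nondegeneracy the partition is trivial. If it had a single class, $p$ would be uniform and $\mathcal A(\eta)=1/q$. So $U=\mathbb R^q$.

**Step 3: Finite messages.** Partition $S$ into finitely many Borel cells of positive mass and Euclidean diameter at most $\delta$. The Voronoi cells of a maximal $\delta/2$-separated subset will do. Let $\Omega$ be the set of cells and $c(p)$ the cell containing $p$. Write $m_a=\mu(a)$, let $\bar p_a$ be the mean of $p$ on $a$, and set
$$G=\sum_am_a\bar p_a\bar p_a^{\top}.$$
As $\delta\to0$, $G$ tends to $\int pp^\top d\mu$, which is invertible by Step 2. Fix $\delta$ so small that $G$ is invertible and $\delta\|G^{-1}\|_{\rm op}\le\gamma$.

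The channel of $c(p)$ is $W_0(s,a)=q\,m_a\bar p_a(s)$, which has rank $q$. Define $J(a,dp)=\lambda(a,p)\mu(dp)$, where
$$\lambda(a,p)=(1-\gamma)\frac{\mathbb 1\{p\in a\}}{m_a}+\gamma+(1-\gamma)\,\bar p_a^\top G^{-1}\big(p-\bar p_{c(p)}\big).$$
The last term has absolute value at most $\gamma$ and integral zero, so $J$ is a Markov kernel. Moreover,
$$\sum_am_a\bar p_a\lambda(a,p)=(1-\gamma)\bar p_{c(p)}+\frac\gamma q\mathbf 1+(1-\gamma)\big(p-\bar p_{c(p)}\big)=(1-\gamma)p+\frac\gamma q\mathbf 1 .$$
This says that $W_0J=N_\gamma V$. Put $W=N_\gamma W_0$. Then $W$ has rank $q$, all its entries are positive, and
$$WJ=N_\eta V. \tag{2}$$
Applying $J$ and choosing a largest coordinate proves (a).

Define $K$ as follows. With probability $\gamma$, it *ignores its inputs* and outputs a cell drawn from $(m_a)$. Otherwise it applies $J$ independently to each input, applies $\Phi$, and outputs the cell of the result. By (2), $M_jWJ=M_j^\eta V$. So by (1) the second option has channel $W_0$, and the output has channel $N_\gamma W_0=W$. This proves (b).

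### A.3 Proof of Lemma 1(c)

Consider an unattacked block of height $h\ge h_0+2$, with root state $y$ and inputs $x=(x_k)$ of channel $W$. Expectations in Steps 1–4 refer to this model. Constants $C$ may depend on the rule set and on $W$, but not on $h$.

Let $\pi(k)$ be the parent of the bottom node $k$, and let $\sigma$ be the collection of states at depths at most $h-1$. Given $\sigma$, the inputs are independent, and $x_k$ has law $(M_jW)(\sigma_{\pi(k)},\cdot)$ if $k$ is a $j$-th child. By mixing, there is $c_0>0$ independent of $h$ such that
$$\mathbb P[\sigma_v=s\mid y=r]\ge c_0\quad\text{for all $r,s$ and all $v$ at depth $h-1$ or $h-2$}. \tag{3}$$

Apply $K$ at every internal node of the block, with independent coins. Let $F(x,b)$ be the probability that the root outputs $b$. By (b), $\mathbb E[F(x,b)\mid y=r]=W(r,b)$. Also $F(x,b)\ge\gamma m_b$ for every $x$.

Fix $b$. Write $\mathbb E^k_{r,s,a}$ for expectation given $y=r$, $\sigma_{\pi(k)}=s$ and $x_k=a$. Define the sensitivity
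$$g_k(r,s,a)=\mathbb E^k_{r,s,a}F(x,b)-\mathbb E[F(x,b)\mid y=r,\ \sigma_{\pi(k)}=s].$$
For every $r$ and $s$, the variable $g_k(r,s,x_k)$ has mean zero given $\sigma_{\pi(k)}=s$. We call this property *centering*.

**Step 1: The sensitivities are small in $\ell_2$.** We claim that
$$\sum_k\|g_k\|_\infty^2\le C(1-\gamma)^h. \tag{4}$$
Let $\omega$ denote all the coins, and let $f_\omega(x)$ be the indicator that the root outputs $b$. Put
$$Z_k=\mathbb E[f_\omega\mid\sigma,\omega,x_k]-\mathbb E[f_\omega\mid\sigma,\omega].$$
Given $(\sigma,\omega)$, these are projections of $f_\omega$ onto mutually orthogonal subspaces. Hence $\sum_k\mathbb E[Z_k^2\mid\sigma,\omega]\le1$.

Given $y$ and $\sigma_{\pi(k)}$, the input $x_k$ is independent of $(\sigma,\omega)$. Therefore $g_k(r,s,a)=\mathbb E^k_{r,s,a}Z_k$. Further, $Z_k=0$ if any of the $h$ ancestors of $k$ ignores its inputs. The event that none does has probability $(1-\gamma)^h$ and is independent of $(\sigma,x)$. Cauchy–Schwarz gives
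$$g_k(r,s,a)^2\le(1-\gamma)^h\,\mathbb E^k_{r,s,a}Z_k^2 .$$
For each $r$ it follows that
$$\sum_k\sum_{s,a}\mathbb P[\sigma_{\pi(k)}=s,\ x_k=a\mid y=r]\,g_k(r,s,a)^2\le(1-\gamma)^h .$$
Each probability here is at least $c_0\min W>0$. Summing over $r$ proves (4).

**Step 2: Bounded unbiased estimates of hidden states.** For each bottom node $\ell$, choose a sibling $\ell'$. Also choose a cousin $\ell''$, meaning a node with the same grandparent and a different parent. Both exist because $d\ge2$. We use three families of functions, all bounded by $C$.

*From the sibling.* Each $M_jW$ has a right inverse. Its columns give functions $\xi^\ell_s$ with
$$\mathbb E[\xi^\ell_s(x_{\ell'})\mid\sigma]=\mathbb 1\{\sigma_{\pi(\ell)}=s\}.$$

*From the cousin.* Fix $r$, and let $D_v$ be the diagonal matrix of the law of $\sigma_v$ given $y=r$. Let $u$ be the grandparent of $\ell$. Given $y=r$, the channel from $\sigma_{\pi(\ell)}$ to $x_{\ell''}$ has the form
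$$D_{\pi(\ell)}^{-1}M_j^\top D_uM_{j'}M_{j''}W.$$
By (3), it has a right inverse bounded independently of $h$. This gives functions $\chi_s^{\ell,r}$ with
$$\mathbb E[\chi^{\ell,r}_s(x_{\ell''})\mid y=r,\ \sigma_{\pi(\ell)}=t]=\mathbb 1\{s=t\}.$$

*From a branch.* Call the subtree of the root's $j$-th child *branch $j$*. Running $K$ in this branch gives a message whose law given $y$ is $M_jW$. Apply a right inverse of $M_jW$ and average over the coins. We obtain functions $\zeta^j_r$ of the inputs in branch $j$ with
$$\mathbb E[\zeta^j_r\mid y]=\mathbb 1\{y=r\}.$$

**Step 3: Local statistics with the same sensitivities.** For each node $u$ at depth $h-2$ and each $r$, define
$$T_u^r=\sum_{\ell\text{ below }u}t^r_\ell,\qquad t_\ell^r=\sum_{s\in[q]}\xi_s^\ell(x_{\ell'})\,\chi_s^{\ell,r}(x_{\ell''})\,g_\ell(r,s,x_\ell).$$
The statistic $T_u^r$ depends only on the $d^2$ inputs below $u$. We claim that
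$$\mathbb E[T_u^r\mid\sigma]=0\ \text{ for every }\sigma,\qquad \mathbb E^k_{r,s,a}T_u^r=g_k(r,s,a)\ \text{ for $k$ below $u$}. \tag{5}$$

Condition on $\sigma$ and on all inputs except $x_\ell$ and $x_{\ell'}$. Averaging over $x_{\ell'}$ leaves only the term $s=\sigma_{\pi(\ell)}$ of $t^r_\ell$. By centering, this term averages to zero over $x_\ell$. This proves the first identity. It also shows that $\mathbb E^k_{r,s,a}t_\ell^r=0$ whenever $k\notin\{\ell,\ell'\}$.

If $k\in\{\ell,\ell'\}$, then $\pi(k)=\pi(\ell)$. Given $y=r$ and $\sigma_{\pi(k)}=s$, the inputs $x_\ell,x_{\ell'},x_{\ell''}$ are independent. Averaging over $x_{\ell''}$ leaves $\xi_s^\ell(x_{\ell'})g_\ell(r,s,x_\ell)$. If $k=\ell'$, this averages to zero by centering. If $k=\ell$, it averages to $g_k(r,s,a)$. This proves (5).

By (4) and Cauchy–Schwarz, we can fix $\tau=C(1-\gamma)^{h/2}>0$ such that $\sum_u\|T_u^r\|_\infty^2\le\tau^2$ for every $r$.

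**Step 4: A uniformly small correction.** With $\mathrm i^2=-1$ and branch indices taken modulo $d$, put
$$Q_j^r=\tau\operatorname{Im}\prod_{u\text{ in branch }j}\Big(1+\frac{\mathrm i\,T_u^r}{\tau}\Big),\qquad H_b=\sum_{j=1}^d\sum_{r\in[q]}\zeta_r^{j+1}Q_j^r .$$
Since $|1+\mathrm it|\le e^{t^2/2}$, we have $|Q_j^r|\le\sqrt e\,\tau$. Thus
$$\|H_b\|_\infty\le C(1-\gamma)^{h/2}. \tag{6}$$

Given $\sigma$, the factors in the product are independent with mean $1$. So $\mathbb E[Q_j^r\mid\sigma]=0$. If $k$ lies below $u$ in branch $j$, the same reasoning gives
$$\mathbb E[Q_j^r\mid\sigma,x_k]=\mathbb E[T_u^r\mid\sigma,x_k].$$

Let $k$ lie in branch $j$, and apply $\mathbb E^k_{r,s,a}$ to $H_b$. The branches remain independent under this conditioning. A term containing $Q^{r'}_{j'}$ with $j'\neq j$ has mean zero, because its other factor comes from a different branch. In the terms with $j'=j$, the factor $\zeta^{j+1}_{r'}$ has mean $\mathbb 1\{r'=r\}$. By (5),
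$$\mathbb E^k_{r,s,a}H_b=g_k(r,s,a). \tag{7}$$
By centering, it also follows that $\mathbb E[H_b\mid y]=0$.

Fix $b_0\in\Omega$. Set $\tilde F(x,b)=F(x,b)-H_b(x)$ for $b\ne b_0$, and choose $\tilde F(x,b_0)$ so that the values sum to $1$. Since $F(x,b)\ge\gamma m_b$, the bound (6) lets us fix $h$ so large that $\tilde F\ge0$. Then $\tilde F$ is a Markov kernel, and by (7),
$$\mathbb E[\tilde F(x,b)\mid y=r]=W(r,b),\qquad \mathbb E^k_{r,s,a}\tilde F(x,b)\text{ does not depend on }a. \tag{8}$$
For $b=b_0$, both statements follow by subtracting the other values from $1$.

**Final step: Perturbing the block.** The block has at most $2n$ edges. Restoring their rules one at a time changes the law of $x$ given $y$ by at most $4n\rho$ in $\ell_1$.

With the rules restored, the law of $x$ given $\sigma$ is
$$\bigotimes_k\big(M_{j(k)}W+\Delta_k\big)(\sigma_{\pi(k)},\cdot),\qquad \Delta_k=M_{j(k)}(W_k-W),$$
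where $j(k)$ is the child index of $k$. The rows of $\Delta_k$ sum to zero, and $\|\Delta_k\|\le\beta$.

Expand the product, average over $\sigma$ given $y=r$, and apply $\tilde F$. By (8), the term of order zero is $W(r,\cdot)$. The term linear in $\Delta_k$ is
$$\sum_s\mathbb P[\sigma_{\pi(k)}=s\mid y=r]\sum_a\Delta_k(s,a)\,\mathbb E^k_{r,s,a}\tilde F(x,b),$$
which vanishes by (8). A Markov kernel does not increase the $\ell_1$ norm. Hence the remaining terms have total norm at most
$$(1+\beta)^n-1-n\beta\le n^2\beta^2,$$
where we used $n\beta\le1$. ∎

### A.4 Proof of Theorem 1

If $\mathcal A(\eta)=1/q$, a constant prediction suffices. Otherwise apply Lemma 1, and set
$$\beta=\min\{1/(2n^2),\ \eta/q\},\qquad \rho=\beta/(8n).$$
Write $L=mh+\ell$ with $1\le\ell\le h$. Pass each leaf state through $W$, use $K$ for the lowest $\ell$ levels, and use $\tilde F$ in $m$ successive layers of blocks. All coins are independent, and the work per node is bounded.

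Fix any attack of strength $\rho$. By Lemma 1(b), and by restoring at most $2n$ edges, the messages at height $\ell$ have channels within $4n\rho\le\beta$ of $W$.

The inputs of each later block are computed from disjoint subtrees, so they are independent given the states in that block. Lemma 1(c) therefore applies. Since $n^2\beta^2+4n\rho\le\beta$, induction shows that the channel at the root is within $\beta$ of $W$.

This bound holds for every row and every attack, so it also holds when the attack depends on the label. By Lemma 1(a), the robust accuracy is at least
$$(1-\eta)\mathcal A(\eta)+\eta/q-\beta\ge(1-\eta)\mathcal A(\eta).$$

As $\mathcal R_L(\rho)$ is nonincreasing in $\rho$, letting $\eta\downarrow0$ shows that both limits in the theorem are at least $\mathcal A(0+)$. Conversely, replacing every $M_j$ by $M_j^\rho$ is an attack of strength $\rho$. So $\mathcal R_L(\rho)\le\mathcal A_L(\rho)$, and both limits are at most $\mathcal A(0+)$. ∎

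### A.5 Proof of Theorem 2

Encode states as $\pm1$. Without attack, child $j$ of a node $v$ has conditional mean $\theta\sigma_v+c_j$ for a known constant $c_j$. An attack changes this mean by at most $2\rho$.

Let $\mathrm{Maj}$ be the multilinear extension of majority on $2k-1$ variables. A leaf sends $X_v=\sigma_v$. An internal node with incoming messages $X_1,\dots,X_d$ forms $Z_j=(X_j-c_j)/\theta$. It sends the average $X_v$ of $\mathrm{Maj}((Z_j)_{j\in B})$ over all $B\subseteq[d]$ of size $2k-1$. The prediction is the sign of the root's message.

We show by induction on the height that, under any attack,
$$\big|\mathbb E[X_v\mid\sigma_v]-\sigma_v\big|\le2\rho,\qquad \mathbb E[(X_v-\sigma_v)^2\mid\sigma_v]\le2^{-k-4}. \tag{9}$$
Markov's inequality then gives the theorem. At the leaves, (9) is immediate.

Condition on $\sigma_v$, and write $Z_j=\sigma_v(1+Y_j)$. The $Y_j$ are independent. The induction hypothesis gives $\mathbb EX_j^2\le4$, and
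$$|\mathbb EY_j|\le\kappa:=4\rho/\theta\le1/8,\qquad \operatorname{Var}Y_j\le w:=4/\theta^2 .$$

Flipping fewer than $k$ coordinates of the all-ones vector does not change the majority. So the mixed partial derivatives of $\mathrm{Maj}$ at that vector vanish in orders $1,\dots,k-1$. Those of higher order have absolute value at most $1$, and there are $4^{k-1}$ of them. Since $\mathrm{Maj}$ is odd and symmetric,
$$X_v=\sigma_v\Big(1+\sum_{i=k}^{2k-1}a_iU_i\Big),\qquad\sum_i|a_i|\le4^{k-1},$$
where $U_i$ is the average of $Y_B=\prod_{j\in B}Y_j$ over the $i$-element subsets $B$ of $[d]$.

The assumption on $\rho$ gives $(4\kappa)^{k-1}\le\theta/2$. The bias is therefore at most $4^{k-1}\kappa^k\le\kappa\theta/2=2\rho$.

For $i$-element sets $B$ and $B'$, independence gives
$$|\mathbb EY_BY_{B'}|\le\sum_{T\subseteq B\cap B'}w^{|T|}\kappa^{2(i-|T|)}.$$
A uniformly random $B'$ contains a given $T$ with probability at most $(i/d)^{|T|}$. Hence, for $k\le i<2k$,
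$$\mathbb EU_i^2\le(\kappa^2+iw/d)^i\le\Big(\frac1{64}+\frac{8k}{d\theta^2}\Big)^i\le32^{-k}.$$
By Minkowski's inequality, $\mathbb E(X_v-\sigma_v)^2\le16^{k-1}32^{-k}=2^{-k-4}$. This proves (9). ∎

### A.6 Proof of Theorem 3

We first check that KEMLP inference is unate. In belief propagation, the message along an edge is a Möbius function of the child's odds. It is monotone, in a direction fixed by the determinant of the edge factor. The parent's odds are a positive multiple of the product of its incoming messages. So the root's odds are monotone in each leaf, in a direction fixed by the weights on the path.

Use states $\{0,1\}$, and let $x$ denote the leaf states. Let $\mathbb E_0$ and $\mathbb E_1$ be the attack-free expectations given the label. Fix values $z_k\in\{0,1\}$, and let $x^{(k)}$ be $x$ with $x_k$ set to $z_k$. Define
$$I(\varphi)=(\mathbb E_0+\mathbb E_1)\sum_k|\varphi(x)-\varphi(x^{(k)})| .$$

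**Step 1: Advantage requires sensitivity.** We claim that every function $\varphi$ satisfies
$$|\mathbb E_1\varphi-\mathbb E_0\varphi|\le\Lambda^LI(\varphi). \tag{10}$$
At depth $0$ this is an equality. For the induction step, let $\psi$ be the conditional expectation of $\varphi$ given the states of the root's children. Let $\nabla_j\psi$ be its difference in coordinate $j$, and let $\nu_t$ be the product of Bernoulli laws with parameters $M_j(0,1)+t\theta$. Differentiating in $t$ gives
$$\mathbb E_1\varphi-\mathbb E_0\varphi=\theta\int_0^1\sum_j\mathbb E_{\nu_t}\nabla_j\psi\,dt .$$

Each one-coordinate probability lies in $[1/4,3/4]$, so its logarithm has second derivative in $t$ at least $-16\theta^2$. The logarithm therefore exceeds its chord by at most $2\theta^2$. It follows that
$$\nu_t\le e^{2d\theta^2}\nu_0^{1-t}\nu_1^{t}\le e^{2d\theta^2}(\nu_0+\nu_1).$$

Apply the induction hypothesis to branch $j$, with the other leaves held fixed. Given either label, this branch is independent of the others, and its top state takes each value with probability at least $1/4$. So for $r\in\{0,1\}$,
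$$\mathbb E_{\nu_r}|\nabla_j\psi|\le4\Lambda^{L-1}\,\mathbb E_r\sum_{k\text{ in branch }j}|\varphi(x)-\varphi(x^{(k)})| .$$
The last three displays give (10).

**Step 2: The attack.** Let $f(x)$ be the probability that the aggregator predicts $1$. Choose $z_k$ so that $f(x^{(k)})\le f(x)$ for all $x$. For $t\in[0,\rho]$, overwrite each leaf $k$ by $z_k$, independently with probability $1-e^{-t}$. This is a label-independent attack of strength $\rho$ on the models only.

Let $f_t(x)$ be the expected value of $f$ after the overwriting. Then $f_t(x^{(k)})\le f_t(x)$, and
$$\partial_tf_t(x)=-\sum_k\big(f_t(x)-f_t(x^{(k)})\big).$$
Consequently,
$$\int_0^\rho I(f_t)\,dt=(\mathbb E_0+\mathbb E_1)(f_0-f_\rho)\le2 .$$
So some $t\in[0,\rho]$ has $I(f_t)\le2/\rho$. By (10), the accuracy under that attack is
$$\tfrac12+\tfrac12(\mathbb E_1f_t-\mathbb E_0f_t)\le\tfrac12+\Lambda^L/\rho .\qquad∎$$

### A.7 Proofs of the Corollaries

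**Corollary 1.** For $\eta<1$, the rules $M_j^\eta$ are invertible and mixing. They have the same lumpable partitions and symmetries as the $M_j$, so they are nondegenerate. Applied to them, Theorem 1 gives the limit $\lim_{\eta'\downarrow\eta}\mathcal A(\eta')$. By monotonicity, this exceeds $1/q$ when $\eta<\eta_c$. The statement for $\eta>\eta_c$ follows from the definition of $\eta_c$. This proves (i).

For (ii), the rule sets with a zero entry, a singular rule or a nontrivial lumpable partition form a null set. The quantity $\mathcal A(0)$ is a Borel function of the rule set, being a limit of continuous functions. It is monotone along every ray from $(\Pi,\dots,\Pi)$. So $\mathcal A(0+)\ne\mathcal A(0)$ at only countably many points of each ray. Integration in polar coordinates shows that these points form a null set. ∎

**Corollary 2.** We use two published facts about symmetric binary rules on the $d$-ary tree with $d\theta^2>1$.

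- The limiting Bayes accuracy exceeds $1/2$ (Kesten and Stigum, 1966).
- It is unchanged if each leaf is flipped independently with a fixed known probability below $1/2$ (Yu and Polyanskiy, 2022, extending Mossel et al., 2016).

Choose $\eta>0$ with $d(1-\eta)^2\theta^2>1$, so that $\mathcal A(\eta)>1/2$. Take the construction of Appendix A.4, and let $\rho_0$ be its tolerance. An attack on the models only changes no edge inside a block that uses $\tilde F$. By Lemma 1(c), each layer of blocks then at least halves the bound on the distance to $W$. So the channel at the top of a subtree converges to $W$ as its height grows, uniformly over these attacks.

Since $W$ has rank two, some $\phi:\Omega\to\mathbb R$ satisfies $W\phi=(1,-1)^\top$. Outputting a random sign with mean $\phi/\|\phi\|_\infty$ turns $W$ into a binary symmetric channel with flip probability below $1/2$.

Fix $m$. Compute such a sign for each of the $d^m$ nodes at depth $m$, and apply the Bayes rule for depth $m$ with this known flip probability. As $L\to\infty$, the robust accuracy tends to the accuracy of that Bayes rule. By the second fact, the latter tends to $\mathcal A(0)$ as $m\to\infty$. Letting $m$ grow slowly enough with $L$ gives robust accuracy at least $\mathcal A(0)-o(1)$.

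Finally, the robust accuracy is at most the clean accuracy, which is at most $\mathcal A_L(0)=\mathcal A(0)+o(1)$. ∎
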